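# The sample size needed by integral transform methods for the central subspace under spherical predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a choice of transform or of plug-in density estimate can relieve the curse of dimensionality in the integral transform method of Zeng and Zhu. The link is fixed, and the $p$ predictors are spherical with a radius whose relative spread is of order $p^{-\gamma/2}$, $0\le\gamma\le1$. We give an explicit exponent $e(\gamma)$ for every generalized multiple index model. For noisy links and normally distributed indices, no matrix statistic of low order in the responses estimates the projection onto the central subspace in mean square from $p^{e(\gamma)-\epsilon}$ observations, however it depends on the predictors. An iterated transform, which runs in polynomial time and estimates neither the link nor a density, is consistent with $p^{e(\gamma)+\epsilon}$ observations. For one index with generative exponent $k\ge2$ and multivariate $t$ predictors with $\nu\asymp p^\gamma$ degrees of freedom, $p^{e(\gamma)}\asymp p\,\nu^{k/2-1}$. With two indices, the exponent can be arbitrarily large for every $\gamma$.

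*AMS subject classifications:* 62G08, 62G20, 62H12

*Keywords:* Central subspace; Elliptically contoured distribution; Integral transform; Low-degree lower bound; Sufficient dimension reduction

## 1. Introduction

Let $Y$ be a real response and $\mathbf X\in\mathbb R^p$ a vector of predictors, related by the generalized multiple index model of [1],

$$Y=g(\mathcal B^\tau\mathbf X,\varepsilon).\tag{1}$$

Here $\mathcal B$ is a $p\times q$ matrix and $\varepsilon$ is independent of $\mathbf X$. We call the conditional law of $Y$ given $\mathcal B^\tau\mathbf X$ the link. When no index is redundant and $\mathbf X$ has a positive density, the column space $\mathcal S(\mathcal B)$ is the central subspace of [2].

The integral transform method (ITM) of Zeng and Zhu [3], which extends [4,5], estimates this space by the leading eigenvectors of a candidate matrix. It requires a plug-in estimate of the density of $\mathbf X$ but no estimate of the link, and it is root-$n$ consistent for fixed $p$. Its authors report that it deteriorates as $p$ grows. They suggest two remedies: a better transform, and a plug-in estimate that exploits structure such as elliptical symmetry. We ask how much such remedies can achieve.

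For normal predictors, the sample size needed by low-degree methods is known. It is $p^{\max(k,2)/2}$, where $k$ is the generative exponent of a single index link [6] or the generative leap of a multiple index link [7]. The closest earlier works are [8,9], which treat general spherical laws by harmonic analysis. Their computational lower bounds are proved for testing. When the decisive harmonic has degree one, testing can be easier than estimation, and the general upper and lower bounds of [9] differ by a factor of up to $\sqrt p$.

In this article we find the exact exponent for estimation, for fixed links and radial laws of any polynomial spread. The lower bound restricts only the number of responses entering each term of a statistic, so it covers every kernel and every plug-in density estimate. The matching estimate carries several weakly estimated directions at different accuracies and lets them improve one another.

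Three consequences are worked out in Section 5. Under a $t$ distribution with fixed degrees of freedom, $p^{1+\epsilon}$ observations suffice for every single index link, although the normal case may need any power of $p$. Some two-index links gain nothing from radial spread. Others have exponents such as $1+4\gamma/3$, produced by an interaction between harmonics of different degrees.

Several ideas are borrowed. The use of cumulants in lower bounds for estimation is due to [10], the dual formulation follows [11], and our notion of order is a version of coordinate degree [12]. Tensor unfolding and conditioning on recovered directions are used in [7–9]. For normal predictors, [8] observed that the fluctuation of $\|\mathbf X\|$ moves signal into harmonics of degree one or two, and [6,8] refine a weak first estimate by a step of higher degree. A related effect of random location shifts appears in [13].

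Section 2 defines the exponent. Section 3 gives the lower bound and Section 4 the estimates. Section 5 contains examples, and Section 6 concludes. Proofs are in the Appendix.

Throughout, $p\to\infty$ while $q$ and the link are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P_{\mathcal B}$ for the projection onto $\mathcal S(\mathcal B)$. The $N(0,s\mathcal I)$ density in any dimension is $\varphi_s$.

## 2. Radial spread and the sample exponent

As in Section 4 of [3], the elliptical predictor is taken in standardized form,

$$\mathbf X=\sqrt p\,R\,\boldsymbol\Theta ,$$

where $\boldsymbol\Theta$ is uniform on the unit sphere and independent of $R>0$. Fix $\gamma\in[0,1]$. We use the following conditions.

(C1) For all $\delta,A>0$, $P\{\min(1,|R-1|)>p^{\delta-\gamma/2}\}=O(p^{-A})$.

(C2) For a constant $c>0$, $R^2$ has a density that is at least $cp^{\gamma/2}$ on $[1,1+p^{-\gamma/2}]$.

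(C3) The link has a density $\pi(y|\mathbf z)$ with respect to a probability measure $\mu$. For some $\eta>0$, $\pi\ge\eta$ and $\sup_{\mathbf z}\int\pi(y|\mathbf z)^2\,\mathrm d\mu(y)\le1/\eta$.

The lower bound uses (C1) and (C3), and the upper bound uses only (C2). Condition (C1) is empty when $\gamma=0$. Condition (C3) holds for binary responses whose probabilities stay away from 0 and 1. It also holds for a bounded regression function with additive normal errors, with $\mu$ proportional to the lower envelope of the conditional densities.

**Lemma 1.** *The standard multivariate $t$ distribution with $\nu\in[1,\infty]$ degrees of freedom satisfies* (C1) *and* (C2) *if $\min(\nu,p)\asymp p^\gamma$.*

Let $\mathbf Z\sim N(0,\mathcal I_q)$ and, in this section, let $Y=g(\mathbf Z,\varepsilon)$. We always assume that no index is redundant: $Y$ is not conditionally independent of $\mathbf Z$ given its projection on a proper subspace.

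A *frame* is an orthonormal system $\mathbf b_1,\dots,\mathbf b_m$ in $\mathbb R^q$, with $1\le m\le q$. Given a frame, put $\mathbf Z_1=(\mathbf b_a^\tau\mathbf Z)_{a\le m}$ and let $\mathbf Z_0$ be the projection of $\mathbf Z$ on the orthogonal complement of the frame. Consider the weights

$$w_\omega(y,\mathbf z_0)=\cos(\omega_0+\omega_1\arctan y+\boldsymbol\omega_2^\tau\mathbf z_0).$$

For a multi-index $\alpha\in\mathbb N^m\setminus\{0\}$ and an integer $j\ge0$, define the integral transform

$$\xi_{\alpha,j}(\omega)=E\left[w_\omega(Y,\mathbf Z_0)\,\frac{\Delta^j(-\partial)^\alpha\varphi_1}{\varphi_1}(\mathbf Z_1)\right],\tag{2}$$

where $\Delta$ is the Laplacian on $\mathbb R^m$. It is real analytic in $\omega$.

**Definition 1.** The pair $(\alpha,j)$ is *active* for the frame if $\xi_{\alpha,j}\not\equiv0$. For $\mathbf u\in[0,1/2]^m$, put

$$v(\alpha,j,\mathbf u)=1+\gamma j+\alpha^\tau\mathbf u-2\max_{a:\,\alpha_a>0}u_a .$$

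The *sample exponent* of the link is

$$e(\gamma)=\sup_{\text{frames}}\ \sup_{\mathbf u\in[0,1/2]^m}\ \inf_{(\alpha,j)\text{ active}}v(\alpha,j,\mathbf u).\tag{3}$$

By uniqueness of Fourier transforms, a pair is inactive exactly when the polynomial in (2) has conditional mean zero given $(Y,\mathbf Z_0)$.

To interpret (3), regard the directions orthogonal to the frame as known, and $p^{-u_a}$ as the squared cosine between $\mathcal B\mathbf b_a$ and a preliminary estimate of it. By the heat equation $2\,\partial_s\varphi_s=\Delta\varphi_s$, each Laplacian in (2) can be obtained by differencing in the squared radius, which costs a factor $p^\gamma$ in variance. An active pair improves the least accurate direction that it involves once $n$ exceeds $p^{v}$. The exponent $e(\gamma)$ corresponds to the state that is hardest to improve.

Let $k^*$ be the maximum over frames of the least $|\alpha|$ for which $(\alpha,0)$ is active. This is the generative leap of [7]. Define $\ell^*$ in the same way, with $j$ unrestricted.

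**Lemma 2.** (a) *We have $1\le e(\gamma)<\infty$. For every $\lambda>e(\gamma)$ there is a $K$ such that each frame and each $\mathbf u$ admit an active pair with $|\alpha|\le K$, $j\le K$ and $v(\alpha,j,\mathbf u)<\lambda$.*

(b) *We have $e(1)=\max(k^*,2)/2$ and $e(0)=\max(\ell^*,2)/2$.*

## 3. A lower bound for candidate matrices

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be an iid sample from (1).

**Definition 2.** A $p\times p$ matrix statistic has *order $D$* if it has the form

$$\hat{\mathcal M}=\sum_{T\subseteq\{1,\dots,n\},\ |T|\le D}\mathcal F_T\big((Y_i)_{i\in T};\ \mathbf X_1,\dots,\mathbf X_n\big)$$

with square integrable terms.

The four estimated candidate matrices in Sections 3 and 4 of [3] have order two. This remains true for any kernels, density estimates, trimming rules and tuning parameters that are chosen without using the responses, provided the terms are square integrable. The choices may use the true link and the true law of $\mathbf X$. Orders add under products, so power iterations of such matrices are also covered.

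**Theorem 1.** *Suppose* (C1) *and* (C3) *hold and $n\le p^\lambda$ for a fixed $\lambda<e(\gamma)$. Let the entries of $\mathcal B$ be independent $N(0,1/p)$ variables, independent of the predictors. There are $c>0$ and a unit vector $\mathbf b\in\mathbb R^q$ such that, for $\beta=\mathcal B\mathbf b$ and all large $p$, every statistic of order $D\le p^c$ satisfies*

$$\left|E\left\{\beta^\tau\hat{\mathcal M}\beta-p^{-1}\operatorname{tr}\hat{\mathcal M}\right\}\right|\le p^{-c}\left(E\|\hat{\mathcal M}\|^2\right)^{1/2}.\tag{4}$$

*Consequently, let $\mathcal M$ be a nonnegative definite function of $\mathcal B$ with column space $\mathcal S(\mathcal B)$ and nonzero eigenvalues in $[1,p^{c/2}]$, for instance $\mathcal P_{\mathcal B}$. Then*

$$\liminf_{p\to\infty}E\|\hat{\mathcal M}-\mathcal M\|^2\ge1/4.\tag{5}$$

Inequality (4) says that $\hat{\mathcal M}$ gives an index direction essentially the same weight as an average direction. For $\mathcal M=\mathcal P_{\mathcal B}$, the value $1/4$ in (5) is the risk of $\mathcal I_p/2$, which ignores the data.

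## 4. Estimates that attain the exponent

Fix an integer $K$ and a number $\lambda$. Let $\mathcal V$ be a $p\times d$ matrix whose orthonormal columns are the directions found so far. Let $\Pi$ be the orthogonal projection of $(\mathbb R^p)^{\otimes\ell}$ onto the symmetric trace-free tensors over $\mathcal S(\mathcal V)^\perp$. With $s=\|\mathbf x\|^2/p$ and $\mathbf z_0=\mathcal V^\tau\mathbf x$, put

$$\psi_\ell(y,\mathbf x)=w_\omega(y,\mathbf z_0)\,\frac{\varphi_1(\mathbf z_0)}{\varphi_s(\mathbf z_0)}\,s^{-\ell}\,\Pi\mathbf x^{\otimes\ell}.$$

For $d=0$, the variable $\mathbf z_0$ and the density ratio are omitted.

Split the sample into $2qK$ batches of nearly equal size. Put $h=p^{-\gamma/2}/\log p$ and $N=\lfloor n/\log^2p\rfloor$. In each batch, use the radii to select $N$ disjoint groups $(y_a,\mathbf x_a)_{0\le a\le K}$ with

$$s_a=\|\mathbf x_a\|^2/p\in[1+2ah,\ 1+(2a+1)h].$$

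By (C2), each of these intervals has probability at least $c/\log p$ for large $p$. When $n$ is a power of $p$, the selection therefore fails with probability smaller than any power of $1/p$. On that event all estimated transforms are set to zero. Otherwise, for $1\le\ell\le K$ and $0\le j\le K$, we average divided differences in the squared radius:

$$\hat{\boldsymbol\xi}_{\ell,j}=\frac{2^jj!}{N}\sum_{\text{groups}}\ \sum_{a=0}^j\frac{\psi_\ell(y_a,\mathbf x_a)}{\prod_{a'\le j,\ a'\ne a}(s_a-s_{a'})}.\tag{6}$$

The algorithm starts with $\mathcal V$ empty and performs the following four steps $q$ times.

(1) Set $\hat{\mathcal M}=0$ and start an empty list of labeled vectors. Run $K$ rounds of Steps 2 and 3.

(2) Draw a new standard normal $\omega$, and compute all $\hat{\boldsymbol\xi}_{\ell,j}$ and $\hat{\boldsymbol\xi}'_{\ell,j}$ from two unused batches. Consider every $\ell$, $j$, $1\le r\le\ell$, and every choice, with repetition, of $\ell-r$ vectors listed in earlier rounds. Contract both tensors with these vectors to obtain $\hat{\mathcal C}$ and $\hat{\mathcal C}'$, viewed as $p\times p^{r-1}$ matrices. Let $\kappa$ equal $\lambda-\gamma j$ minus the sum of the labels of the chosen vectors.

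(3) If $r=1$ and $\kappa\ge1/2$, list $\hat{\mathcal C}$ with label $(1-\kappa)_+$. If $\kappa\ge\max(r,2)/2$, add $\hat{\mathcal C}\hat{\mathcal C}'^\tau$ to $\hat{\mathcal M}$.

(4) After the last round, append to $\mathcal V$ a leading left singular vector of $\hat{\mathcal M}$ orthogonal to $\mathcal S(\mathcal V)$.

For fixed $K$, the running time is polynomial in $n$ and $p$.

**Theorem 2.** *Suppose* (C2) *holds, $\mathcal B^\tau\mathcal B\to\mathcal I_q$, $e(\gamma)<\lambda<\lambda'$ and $n=\lceil p^{\lambda'}\rceil$. If $K$ is fixed and sufficiently large in terms of the link, $\gamma$ and $\lambda$, then $\|\mathcal V\mathcal V^\tau-\mathcal P_{\mathcal B}\|\to0$ in probability.*

The random indices of Theorem 1 satisfy $\mathcal B^\tau\mathcal B\to\mathcal I_q$ in probability, so Theorem 2 applies to them. For $q>1$, the later passes use singular vectors, and the estimate need not have bounded order. For $q=1$, the bound of Theorem 1 is attained within its own class of statistics and in its own loss.

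**Theorem 3.** *Suppose $q=1$,* (C2) *holds, $\mathcal B$ is distributed as in Theorem 1, and $n=\lceil p^{\lambda'}\rceil$ with $\lambda'>e(\gamma)$. Then a statistic of order two, chosen according to the link, satisfies $E\|\hat{\mathcal M}-\mathcal P_{\mathcal B}\|^2\to0$.*

## 5. Examples

**Example 1.** Let $q=1$. The polynomial in (2) is the Hermite polynomial $He_{\alpha+2j}$. Let $k$ be the generative exponent, that is, the least $k\ge1$ with $E[He_k(Z)|Y]\ne0$. Every $k$ occurs under (C3): take a binary response with $P(Y=1|z)=1/2+\zeta^{(k)}(z)/\varphi_1(z)$, where $\zeta$ is a small smooth bump function. We claim that

$$e(\gamma)=1+\gamma(k-2)_+/2.\tag{7}$$

For $k=1$, the pair $(1,0)$ has $v\le1$. For $k\ge2$, the choice $u=\gamma/2$ gives $v=1+\gamma(\alpha+2j-2)/2$, which proves the lower bound. For even $k$, the pair $(2,k/2-1)$ has the value (7) for all $u$. For odd $k\ge3$, the values of $(1,(k-1)/2)$ and $(3,(k-3)/2)$ have average (7) for all $u$. This proves the claim.

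For the $t$ distribution with $\nu\asymp p^\gamma$ and $k\ge2$, the critical sample size is thus $p\,\nu^{k/2-1}$, up to factors $p^\epsilon$.

For odd $k\ge3$ and $0<\gamma<1$, a lower bound for testing could not give this answer. By Lemmas 4 and 5(a), the inner product of two independent copies of $\hat{\boldsymbol\xi}_{1,(k-1)/2}$ has a positive limit for suitable $\omega$ once $n\ge p^{1/2+\gamma(k-1)/2+\epsilon}$. The limit is zero when $Y$ is independent of $\boldsymbol\Theta$ given $R$. The exponent for this test is smaller than (7) by $(1-\gamma)/2$.

**Example 2.** Let $q=2$ and $k\ge2$, and take a binary response with

$$P(Y=1|\mathbf z)=\tfrac12+\tfrac14\cos(k\arg\mathbf z).$$

Then $e(\gamma)=k/2$ for every $\gamma$.

For a full frame, $\Delta^j\partial^\alpha\varphi_1$ is a derivative of order $|\alpha|$ of a radial function, so its angular frequencies are at most $|\alpha|$. Hence active pairs have $|\alpha|\ge k$, and $\mathbf u=(1/2,1/2)$ gives $e(\gamma)\ge k/2$. Conversely, the Hermite component of degree $k$ is a nonzero multiple of $\operatorname{Re}(z_1+\imath z_2)^k$, which is not a function of one linear form. Every frame therefore has an active pair $(\alpha,0)$ with $|\alpha|\le k$, and its value is at most $k/2$.

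Since (C1) is empty for $\gamma=0$, Theorem 1 applies to this link with any $\lambda<k/2$ under *every* spherical law.

**Example 3.** Let $q=2$, and take a binary response with

$$P(Y=1|\mathbf z)=\tfrac12+\tfrac18\cos(4\arg\mathbf z)+\tfrac18f(\|\mathbf z\|)\cos(\arg\mathbf z).$$

Here $|f|\le1$, and $E[f(\|\mathbf Z\|)\|\mathbf Z\|^r]$ vanishes for $r=1,3$ but not for $r=5$. Then

$$e(\gamma)=\min(1+4\gamma/3,\ 2).$$

For a full frame, an active pair has $|\alpha|\ge4$ or $|\alpha|+2j\ge5$. Take $u_1=u_2=u=\min(2\gamma/3,1/2)$, so that $u\ge\gamma/2$. In the first case $v\ge1+2u$. In the second, $v\ge1+2\gamma-u\ge1+2u$.

For the reverse inequality, take any full frame and any $\mathbf u$. Let $u$ be the largest $u_a$ among the $\mathbf b_a$ that are not orthogonal to $(1,0)^\tau$. The last term of the model gives an active pair with $|\alpha|=1$, $j=2$ and $v=1+2\gamma-u$. Since $\operatorname{Re}(z_1+\imath z_2)^4$ is nonzero at $(1,0)^\tau$, some active pair with $|\alpha|=4$ and $j=0$ involves only those $\mathbf b_a$, and it has $v\le1+2u$. The smaller of these two values is at most the claimed exponent. A frame with one vector has an active pair $(\alpha,0)$ with $\alpha\le4$, and contributes at most $1+\gamma$ by the calculation in Example 1.

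## 6. Conclusion

Under (C1)–(C3), the exponent (3) limits what any choice of transform and plug-in density estimate can achieve, in the sense of Theorem 1. It is attained without estimating the link or the density. For a single index, radial spread can remove the whole polynomial excess over $p$. For two indices it may remove none of it.

The results determine the exponent only, and leave factors $p^{o(1)}$ open. Theorem 1 concerns statistics of low order and is not an information bound. The center and scatter of $\mathbf X$ are treated as known.

## Appendix

Constants $C$ do not depend on $p$. Inner products of matrices and tensors are Frobenius inner products.

### A.1. Proofs in Section 2

**Proof of Lemma 1.** We have $R^2=(\chi_p^2/p)/(\chi_\nu^2/\nu)$ with independent factors, the denominator being one if $\nu=\infty$. Condition (C1) follows from $P(|\chi^2_m/m-1|>t)\le2e^{-mt^2/8}$ for $0<t\le1$.

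By Stirling's formula, the density of $\sqrt m\log(\chi_m^2/m)$ at $x$ is within constant factors of

$$\exp\{-\tfrac m2(e^{x/\sqrt m}-1-x/\sqrt m)\},$$

uniformly in $m\ge1$. These variables are thus tight, with densities bounded below on compact sets. Hence $p^{\gamma/2}\log R^2$ is the sum of a variable whose density is bounded below on compact sets and an independent tight variable. This gives (C2). □

**Proof of Lemma 2.** The transform (2) is continuous in the frame, so activity is an open condition. Every frame has an active pair $(\alpha,0)$. Otherwise, completeness of the Hermite polynomials would make $\mathbf Z_1$ independent of $(Y,\mathbf Z_0)$, and an index would be redundant. Compactness now gives $k^*<\infty$. Also,

$$v(\alpha,j,\mathbf u)\le\gamma j+\max(|\alpha|,2)/2 .$$

This proves finiteness and the upper bounds in (b). Taking $\mathbf u=0$ gives $e(\gamma)\ge1$. The sets of frames and vectors $\mathbf u$ on which a given pair is active with $v<\lambda$ form an open cover of a compact space. A finite subcover proves (a).

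When all $u_a=1/2$, we have $v=\gamma j+|\alpha|/2$. This gives the lower bound for $e(0)$. The polynomial in (2) is a combination of Hermite polynomials of degree $|\alpha|+2j$. So if $(\alpha,j)$ is active, then some $(\alpha',0)$ with $|\alpha'|=|\alpha|+2j$ is active. This gives the lower bound for $e(1)$. □

### A.2. A generic theorem

Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ be fixed unit vectors with $|\boldsymbol\theta_i^\tau\boldsymbol\theta_{i'}|\le\rho/\sqrt p$ for $i\ne i'$, where $\rho\ge1$. Let $\mathcal B_1$ be a $p\times m$ matrix of independent $N(0,1/p)$ entries with first column $\beta$, and put $\mathbf G_i=\sqrt p\,\mathcal B_1^\tau\boldsymbol\theta_i$.

Given $\mathcal B_1$, let the $Y_i$ be independent with $\mu$-densities $L_i(y)=\pi_i(y|\mathbf G_i)$, where each $\pi_i$ satisfies (C3). Write the Hermite expansion as

$$L_i(y)=\sum_\alpha f_{i,\alpha}(y)\,He_\alpha(\mathbf G_i)/\sqrt{\alpha!}\,.$$

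Norms of functions of the $y_i$ are $L^2$ norms for products of $\mu$, with the Frobenius norm on matrix values.

**Theorem 4.** *Put $\Lambda=4m^2\rho(D+1)$. Suppose $\mathbf u\in[0,1/2]^m$ satisfies $p^{u_a}\ge\Lambda$ for all $a$, and*

$$\|f_{i,\alpha}\|^2\Lambda^{|\alpha|}\le\delta\,p^{1+\alpha^\tau\mathbf u-2u_a}\quad\text{whenever }\alpha_a>0.\tag{A.1}$$

*If $\Gamma=8n\delta/\eta\le1/2$, then every statistic of order $D$ satisfies*

$$|E\langle\hat{\mathcal M},\beta\beta^\tau-\mathcal I_p/p\rangle|\le3\sqrt\Gamma\,(E\|\hat{\mathcal M}\|^2)^{1/2}.$$

#### A.2.1. A lemma

For nonempty $A\subseteq\{1,\dots,n\}$ and fixed $(y_i)_{i\in A}$, define the joint cumulants over $\mathcal B_1$,

$$\mathbf k_A=\operatorname{cum}\big(\beta,\,(L_i(y_i))_{i\in A}\big),\qquad\mathcal K_A=\operatorname{cum}\big(\beta,\,\beta^\tau,\,(L_i(y_i))_{i\in A}\big).$$

The first is a vector and the second is a matrix.

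**Lemma 3.** *Under the conditions of Theorem 4, if $1\le d=|A|\le D$, then*

$$\|\mathbf k_A\|^2\le(d+1)\delta^d,\qquad\|\mathcal K_A\|^2\le(d+1)^2\delta^d/p.$$

**Proof.** It suffices to prove the bounds for arbitrary $L^2(\mu)$-valued polynomials $L_i$ in $\mathbf G_i$ that satisfy (A.1). Indeed, such polynomials are dense in the Gaussian $L^{d+2}$ space, and the cumulants are continuous on that space. The least admissible $\delta$ in (A.1) is also continuous, because $\Lambda^{|\alpha|}p^{-\alpha^\tau\mathbf u}\le1$.

Let $r\in\{1,2\}$ be the number of copies of $\beta$ in the cumulant. Fix multi-indices $(\alpha_i)_{i\in A}$ and put $L=\sum_i|\alpha_i|$. We use the diagram formula for cumulants of Hermite polynomials [14,15]. Vertex $i$ has $\alpha_{ia}$ legs of color $a$, and each copy of $\beta$ is a leaf with one leg of color 1. The cumulant is a sum over the connected pairings that join legs of equal color at different vertices. In particular, all $\alpha_i$ are nonzero. An inner edge, joining $i$ and $i'$, contributes $\boldsymbol\theta_i^\tau\boldsymbol\theta_{i'}$. An edge from $i$ to a leaf contributes $\boldsymbol\theta_i/\sqrt p$.

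The squared norm of the contribution of a diagram with $E_0$ edges is therefore at most

$$\rho^L\,p^{-E_0}\prod_i\|f_{i,\alpha_i}\|^2/\alpha_i!\,.$$

Choose a spanning tree rooted at the first leaf. Apply (A.1) at each vertex $i$, with $a$ equal to the color of the edge leading to its parent. Now collect the powers of $p$ edge by edge:

- an inner tree edge of color $a$ has exponent $-1+2u_a+(1-2u_a)=0$;
- any other inner edge has exponent $-1+2u_a\le0$;
- the edge at the root has exponent $-1+u_1+(1-2u_1)=-u_1$;
- the edge at the second leaf, if present, has exponent $-1+u_1$.

The squared norm is thus at most $\delta^dp^{1-r}(\rho/\Lambda)^L/\prod_i\alpha_i!$.

The number of diagrams, connected or not, equals $E[G_1^r\prod_iHe_{\alpha_i}(\mathbf G)]$, where $\mathbf G\sim N(0,\mathcal I_m)$ has first coordinate $G_1$. Gaussian hypercontractivity states that $\|P\|_t\le(t-1)^{\deg P/2}\|P\|_2$ for polynomials $P$ and $t\ge2$ [14]. With Hölder's inequality, it bounds this number by $(d+1)^{(L+r)/2}\prod_i\sqrt{\alpha_i!}$. Summing over the multi-indices, the cumulant has norm at most

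$$(d+1)^{r/2}\delta^{d/2}p^{(1-r)/2}\Big(\sum_{\alpha\ne0}(2m)^{-|\alpha|}\Big)^d .$$

The last sum is at most one. □

#### A.2.2. Proof of Theorem 4

For a function $f$ of $(y_i)_{i\in A}$, write

$$[f]=f\big((Y_i)_{i\in A}\big)\Big/\prod_{i\in A}L_i(Y_i).$$

Suppose $f$ has $\mu$-integral zero in each variable. Then, for each $i\in A$, $[f]$ has mean zero given $\mathcal B_1$ and all responses other than $Y_i$. Hence such variables are conditionally orthogonal for different sets $A$, and $[f]$ is orthogonal to $\mathcal F_T$ unless $A\subseteq T$. Moreover,

$$E\big(\|[f]\|_F^2\mid\mathcal B_1\big)\le\eta^{-|A|}\|f\|^2.\tag{A.2}$$

Since $\int L_i\,\mathrm d\mu=1$ is constant, these remarks apply to $\mathbf k_A$, to $\mathcal K_A$, and to $\mathcal J_A=\operatorname{cum}(\beta\beta^\tau,(L_i)_{i\in A})$ for nonempty $A$.

For fixed values of the $y_i$, the moment–cumulant relation gives

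$$E\Big[\beta\beta^\tau\prod_{i\in T}L_i\Big]=\sum_{A\subseteq T}\mathcal J_A\,E\prod_{i\in T\setminus A}L_i,\qquad\mathcal J_\emptyset=\mathcal I_p/p.$$

Integrate against $\mathcal F_T$ and sum over $T$ to obtain

$$E\langle\hat{\mathcal M},\beta\beta^\tau-\mathcal I_p/p\rangle=\sum_{A\ne\emptyset}E\langle\hat{\mathcal M},[\mathcal J_A]\rangle .$$

Because $E\beta=0$, the formula for cumulants of products [15] gives

$$[\mathcal J_A]=[\mathcal K_A]+\sum[\mathbf k_{A_1}][\mathbf k_{A_2}]^\tau,$$

where the sum is over ordered partitions of $A$ into two nonempty sets. Each term is orthogonal to $\hat{\mathcal M}$ if $|A|>D$. The quantity to be bounded is therefore $E\langle\hat{\mathcal M},\mathcal U_1+\mathcal U_2\rangle$, where

$$\mathcal U_1=\sum_{1\le|A|\le D}[\mathcal K_A],\qquad\mathcal U_2=\sum_{\substack{A_1\cap A_2=\emptyset\\1\le|A_1|,|A_2|\le D}}[\mathbf k_{A_1}][\mathbf k_{A_2}]^\tau .$$

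For the first sum, $|\langle\hat{\mathcal M},\mathcal U_1\rangle|\le\sqrt p\,\|\hat{\mathcal M}\|\,\|\mathcal U_1\|_F$. By orthogonality, (A.2) and Lemma 3,

$$p\,E\|\mathcal U_1\|_F^2\le\sum_{d\ge1}(4n\delta/\eta)^d\le\Gamma.$$

We write the second sum as an average of matrices of rank one. For $J\subseteq\{1,\dots,n\}$, put

$$\mathbf U_J=\sum_{A\subseteq J,\ 1\le|A|\le D}2^{|A|}[\mathbf k_A].$$

Then $\mathcal U_2=2^{-n}\sum_J\mathbf U_J\mathbf U_{J^c}^\tau$. Given $\mathcal B_1$, the vectors $\mathbf U_J$ and $\mathbf U_{J^c}$ are independent, and each has mean squared norm at most $\sum_{d\ge1}\Gamma^d\le2\Gamma$. Hence

$$|E\langle\hat{\mathcal M},\mathcal U_2\rangle|\le2\Gamma\,(E\|\hat{\mathcal M}\|^2)^{1/2}.$$

Finally, $\sqrt\Gamma+2\Gamma\le3\sqrt\Gamma$. □

### A.3. Proof of Theorem 1

Choose $\epsilon\in(0,1/2)$, a frame and a vector $\mathbf u$ such that $v\ge\lambda+3\epsilon$ for every active pair. Replace each $u_a$ by $\max(u_a,\epsilon)$. This lowers $v$ by at most $\epsilon$, so now

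$$1+\alpha^\tau\mathbf u-2u_a\ge\lambda+2\epsilon-\gamma j\quad\text{if }(\alpha,j)\text{ is active and }\alpha_a>0.\tag{A.3}$$

Take $\mathbf b=\mathbf b_1$ and $\mathcal B_1=\mathcal B(\mathbf b_1,\dots,\mathbf b_m)$. Condition on the predictors and on the restriction of $\mathcal B$ to the orthogonal complement of the frame. We are then in the setting of A.2, with

$$\pi_i(y|\mathbf G)=\pi(y|\mathbf z_{0i},R_i\mathbf G),$$

where $\mathbf z_{0i}$ is the component of $\mathcal B^\tau\mathbf X_i$ orthogonal to the frame.

For fixed $\mathbf z_0$, consider the $L^2(\mu)$-valued function

$$g_\alpha(s)=\int\pi(\cdot|\mathbf z_0,\mathbf z_1)\,(-\partial)^\alpha\varphi_s(\mathbf z_1)\,\mathrm d\mathbf z_1 .$$

By (C3), it is analytic for $s>0$, and each derivative is bounded on compact sets uniformly in $\mathbf z_0$. By the heat equation, $g_\alpha^{(j)}(1)=0$ for almost every $\mathbf z_0$ when $(\alpha,j)$ is inactive. The $\mathbf z_{0i}$ are normal given the predictors, so they avoid the exceptional sets almost surely.

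At $\mathbf z_0=\mathbf z_{0i}$ we have $f_{i,\alpha}=R_i^{|\alpha|}g_\alpha(R_i^2)/\sqrt{\alpha!}$, and always $\|f_{i,\alpha}\|^2\le1/\eta$. Let $j(\alpha)$ be the least $j$ for which $(\alpha,j)$ is active. If there is none, analyticity gives $f_{i,\alpha}=0$. Otherwise Taylor's theorem gives

$$\|f_{i,\alpha}\|^2\le C_\alpha\min(1,|R_i-1|)^{2j(\alpha)}.\tag{A.4}$$

Let $\Omega$ be the event that

$$\min(1,|R_i-1|)\le p^{c-\gamma/2},\qquad|\boldsymbol\Theta_i^\tau\boldsymbol\Theta_{i'}|\le(\log p)/\sqrt p$$

for all $i$ and all $i'\ne i$. By (C1) and the bound $P(|\boldsymbol\Theta_1^\tau\boldsymbol\Theta_2|>t)\le2e^{-pt^2/2}$, the probability of $\Omega^c$ is smaller than any power of $1/p$.

On $\Omega$ we verify (A.1) with $\rho=\log p$ and $\delta=p^{-\lambda-\epsilon}$. For $c\le\epsilon/4$ and large $p$, we have $\Lambda\le p^{2c}\le p^{\epsilon/2}$. Since all $u_a\in[\epsilon,1/2]$, the bound $\|f_{i,\alpha}\|^2\le1/\eta$ gives (A.1) whenever $\epsilon|\alpha|/2\ge\lambda+2\epsilon$. Finitely many $\alpha$ remain. For these, (A.4) bounds the left side of (A.1) by $p^{\epsilon-\gamma j(\alpha)}$ if $c$ is small enough, and (A.3) completes the verification.

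Theorem 4 now applies on $\Omega$ with $\Gamma=O(p^{-\epsilon})$. On $\Omega^c$ we use

$$|\langle\mathcal A,\beta\beta^\tau-\mathcal I_p/p\rangle|\le(1+\|\beta\|^2)\|\mathcal A\|\tag{A.5}$$

and the Cauchy–Schwarz inequality. This proves (4).

For (5), put $t^2=E\|\hat{\mathcal M}-\mathcal M\|^2$. The assumptions on $\mathcal M$ give $E\langle\mathcal M,\beta\beta^\tau-\mathcal I_p/p\rangle\ge1-o(1)$. By (4) and (A.5), the same quantity is at most $(2+o(1))t+p^{-c}(p^{c/2}+t)$. Thus $\liminf t\ge1/2$. □

### A.4. Proofs of Theorems 2 and 3

Consider one pass of the algorithm. Let $\mathcal V$ be a deterministic sequence with $d<q$ columns and $\|(\mathcal I_p-\mathcal P_{\mathcal B})\mathcal V\|\to0$. After passing to a subsequence, $\mathcal B^\tau\mathcal V$ converges to a matrix $\mathcal U$ with orthonormal columns. Put $W=\mathcal S(\mathcal U)^\perp\subseteq\mathbb R^q$ and $\mathcal Q=\mathcal I_p-\mathcal V\mathcal V^\tau$.

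Take a polar decomposition $\mathcal Q\mathcal B=\mathcal O\mathcal H$, where $\mathcal O$ has $q$ orthonormal columns in $\mathcal S(\mathcal V)^\perp$. Then $\mathcal H$ converges to the projection $\mathcal P_W$, and

$$\mathcal O\mathbf b-\mathcal B\mathbf b\to0\quad\text{for }\mathbf b\in W.\tag{A.6}$$

Let $\boldsymbol\xi_{\ell,j}\in W^{\otimes\ell}$ be the symmetric tensor whose coordinates in any frame spanning $W$ are the numbers (2) with $|\alpha|=\ell$ and with $\boldsymbol\omega_2$ replaced by $\mathcal U\boldsymbol\omega_2$. In the next two lemmas, $\omega$ is fixed and expectations are conditional on radii for which the groups can be selected.

**Lemma 4.** *Uniformly in the radii, $E\hat{\boldsymbol\xi}_{\ell,j}=\Pi\,\mathcal O^{\otimes\ell}\mathcal A_p$, where $\mathcal A_p$ is a symmetric tensor over $\mathbb R^q$ and $\mathcal A_p\to\boldsymbol\xi_{\ell,j}$.*

**Proof.** Put $\mathbf z=(\mathbf z_0,\mathbf z_1)=(\mathcal V^\tau\mathbf X,\mathcal O^\tau\mathbf X)$ and $p'=p-d-q$. Given $s$ and $\mathbf z$, the remaining part of $\mathbf X$ is uniform on a sphere in $p'$ dimensions with squared radius $ps-\|\mathbf z\|^2$. Its odd moment tensors vanish. Its moment tensor of order $2a$ is

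$$(2a-1)!!\,\sigma_a\operatorname{Sym}(\mathcal Q-\mathcal O\mathcal O^\tau)^{\otimes a},\qquad\sigma_a=\frac{(ps-\|\mathbf z\|^2)^a}{p'(p'+2)\cdots(p'+2a-2)} .$$

The projection $\Pi$ annihilates all terms containing a factor $\mathcal Q$. Hence $E(\Pi\mathbf X^{\otimes\ell}|s,\mathbf z)=\Pi\mathcal O^{\otimes\ell}\mathcal T_p(s,\mathbf z)$, where

$$\mathcal T_p=\sum_a\binom{\ell}{2a}(2a-1)!!\,(-1)^a\sigma_a\operatorname{Sym}\big(\mathbf z_1^{\otimes(\ell-2a)}\otimes\mathcal I_q^{\otimes a}\big).$$

The coefficients of this polynomial in $(s,\mathbf z)$ converge to those of $s^\ell(-\nabla)^\ell\varphi_s(\mathbf z_1)/\varphi_s(\mathbf z_1)$.

The density $f_{p,s}$ of $\mathbf z$ given $s$ is proportional to $s^{-(d+q)/2}\{1-\|\mathbf z\|^2/(ps)\}_+^{p'/2-1}$. For $s\in[1,2]$, it and its first $j$ derivatives in $s$ converge locally uniformly to those of $\varphi_s$. For large $p$, they are dominated by a polynomial times $e^{-\|\mathbf z\|^2/5}$.

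Thus $E(\psi_\ell|s)=\Pi\mathcal O^{\otimes\ell}F_p(s)$, where

$$F_p(s)=\int\bar w_p(\mathbf z)\,\frac{\varphi_1(\mathbf z_0)}{\varphi_s(\mathbf z_0)}\,s^{-\ell}\,\mathcal T_p(s,\mathbf z)f_{p,s}(\mathbf z)\,\mathrm d\mathbf z .$$

Here $\bar w_p(\mathbf z)$ is the mean of $w_\omega(Y,\mathbf z_0)$ at the index value $\mathcal B^\tau\mathcal V\mathbf z_0+\mathcal H\mathbf z_1$. This linear map converges to the surjection $\mathcal U\mathbf z_0+\mathcal P_W\mathbf z_1$. By Lusin's theorem, the bounded functions $\bar w_p$ converge locally in measure to the corresponding function $\bar w$.

Dominated convergence and the heat equation give, for any $s_p\ge1$ tending to 1,

$$2^jF_p^{(j)}(s_p)\to\int\bar w(\mathbf z)\,\varphi_1(\mathbf z_0)\,\Delta^j(-\nabla)^\ell\varphi_1(\mathbf z_1)\,\mathrm d\mathbf z.$$

The function $\bar w$ depends on $\mathbf z_1$ only through $\mathcal P_W\mathbf z_1$, so derivatives orthogonal to $W$ integrate to zero. The limit is therefore $\boldsymbol\xi_{\ell,j}$. Finally, $j!$ times a divided difference of order $j$ is an average of the $j$th derivative over the interval spanned by the nodes. □

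We also need the classical formula for harmonic projection [16, Section 1.2]. For a symmetric tensor $\mathcal A$ over $\mathbb R^q$, it gives

$$\Pi\mathcal O^{\otimes\ell}\mathcal A=\mathcal O^{\otimes\ell}\mathcal A+\sum_{a\ge1}c_a\operatorname{Sym}\big\{(\mathcal Q/p)^{\otimes a}\otimes\mathcal O^{\otimes(\ell-2a)}\operatorname{tr}^a\mathcal A\big\},\tag{A.7}$$

with scalars $c_a=O(1)$.

**Lemma 5.** *Let $n$ be bounded by a power of $p$. Let $\hat{\mathcal C}$ be the contraction of $\hat{\boldsymbol\xi}_{\ell,j}$ with fixed vectors $\mathbf v_1,\dots,\mathbf v_{\ell-r}$. Put $\mathcal E=\hat{\mathcal C}-E\hat{\mathcal C}$ and $\sigma^2=h^{-2j}N^{-1}\prod_i\|\mathbf v_i\|^2$. For every fixed $p\times p^{r-1}$ matrix $\mathcal A$:*

(a) *$E\langle\mathcal E,\mathcal A\rangle^2\le C\sigma^2\|\mathcal A\|_F^2$.*

(b) *If $N\ge p$, then*

$$E\|\mathcal E\|^2\le(\log p)^C\sigma^2p^{\max(r,2)-1},\qquad E\|\mathcal E\mathcal A^\tau\|^2\le(\log p)^C\sigma^2p\,\|\mathcal A\|^2 .$$

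**Proof.** For any tensor $\mathcal A'$, the polynomial $\langle\Pi\mathbf x^{\otimes\ell},\mathcal A'\rangle$ is harmonic and homogeneous, with Gaussian second moment $\ell!\|\Pi\mathcal A'\|_F^2$. By Jensen's inequality, its absolute moments of order $t\ge2$ on the sphere of radius $\sqrt p$ are at most the Gaussian ones. The scalar multiplying each $\Pi\mathbf x_a^{\otimes\ell}$ in (6) is bounded by $Ch^{-j}/N$. Thus $\mathcal E$ is a sum of $O(N)$ independent centered terms $\mathcal E_i$, and hypercontractivity gives

$$\big(E|\langle\mathcal E_i,\mathcal A\rangle|^t\big)^{1/t}\le Ct^{\ell/2}\sigma N^{-1/2}\|\mathcal A\|_F .\tag{A.8}$$

This proves (a).

For a sum $\mathcal E$ of independent centered $d_1\times d_2$ matrices, [17, Theorem I] gives

$$E\|\mathcal E\|^2\le C\log(d_1+d_2)\max\{\|E\mathcal E\mathcal E^\tau\|,\|E\mathcal E^\tau\mathcal E\|\}+C\log^2(d_1+d_2)\,E\max_i\|\mathcal E_i\|^2 .$$

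By (a), the first maximum is at most $C\sigma^2\max(d_1,d_2)$. By (A.8) with $t=\log N$, the last expectation is at most $C(\log N)^\ell\sigma^2d_1d_2/N$. Since $\min(d_1,d_2)\le p\le N$, the first bound in (b) follows. The $p\times p$ matrices $\mathcal E_i\mathcal A^\tau$ satisfy (A.8) with $\sigma\|\mathcal A\|$ in place of $\sigma$, which gives the second. □

**Proof of Theorem 2.** The proof has three steps. The first two concern the single pass described above.

*Step 1: Limits.* Fix the draws of $\omega$. We show by induction on the rounds that every listed vector $\hat{\mathbf v}$ with label $u$ satisfies

$$\|\hat{\mathbf v}\|^2=O_P(p^u),\qquad\mathcal O^\tau\hat{\mathbf v}\to\mathbf v\ \text{in probability},\tag{A.9}$$

for a nonrandom $\mathbf v\in W$, which we call its limit.

Consider a contraction with vectors satisfying (A.9). Labels are at most $1/2$, so these vectors have norm $O_P(p^{1/4})$. A factor $\mathcal Q/p$ in (A.7) then has Frobenius norm $O_P(p^{-1/2})$, whether it is contracted with none, one or two of them. By Lemma 4, the conditional means of $\hat{\mathcal C}$ and $\hat{\mathcal C}'$ both equal

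$$\mathcal O^{\otimes r}\mathcal C+o_P(1),\qquad\mathcal C=\boldsymbol\xi_{\ell,j}[\mathbf v_1,\dots,\mathbf v_{\ell-r}],$$

in Frobenius norm. In Lemma 5, $\sigma^2=O_P(p^{-\kappa-(\lambda'-\lambda)/2})$. For $r=1$ and $\kappa\ge1/2$, part (a) therefore proves (A.9) for the new vector, with limit $\mathcal C$.

Now suppose $\kappa\ge\max(r,2)/2$. Since $\lambda'>1$, we have $N\ge p$ for large $p$. Apply Lemma 5(b) to the three error terms in $\hat{\mathcal C}\hat{\mathcal C}'^\tau$, conditioning on the second batch for the term $\mathcal E\mathcal E'^\tau$. Up to logarithmic factors, their norms are $O_P(\sigma\sqrt p+\sigma^2p^{\max(r,2)/2})$, so they tend to zero. Hence

$$\|\hat{\mathcal M}-\mathcal O\mathcal N\mathcal O^\tau\|\to0\ \text{in probability},\qquad\mathcal N=\sum\mathcal C\mathcal C^\tau.\tag{A.10}$$

The sum is over the terms added to $\hat{\mathcal M}$, with each $\mathcal C$ viewed as a $q\times q^{r-1}$ matrix. Thus $\mathcal N$ is nonnegative definite, with column space in $W$.

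*Step 2: The limit is nonzero for almost all draws.* Choose $\epsilon>0$ with $e(\gamma)<\lambda-\epsilon$. Take $K>q/\epsilon+1$ large enough for Lemma 2(a) at $\lambda-\epsilon$.

We maintain a frame spanning $W$ and levels $u_a\in[0,1/2]$ with the following property: each $\mathbf b_a$ with $u_a<1/2$ is a linear combination of limits of listed vectors whose labels are at most $u_a$. Initially all levels equal $1/2$.

At the start of a round, Lemma 2(a) supplies an active pair $(\alpha,j)$. Put $\ell=|\alpha|$, and list the indices of $\alpha$ with multiplicity as $a_1,\dots,a_\ell$, in order of increasing level. The pair satisfies

$$1+\gamma j+\sum_{i=1}^{\ell}u_{a_i}-2u_{a_\ell}<\lambda-\epsilon.\tag{A.11}$$

The frame depends only on earlier draws. By analyticity, the new $\omega$ almost surely gives $\boldsymbol\xi_{\ell,j}[\mathbf b_{a_1},\dots,\mathbf b_{a_\ell}]\ne0$.

Suppose first that the number $r$ of levels $u_{a_i}$ equal to $1/2$ is at least two. Expand $\mathbf b_{a_1},\dots,\mathbf b_{a_{\ell-r}}$ in limits of listed vectors. By multilinearity, some contraction has $\mathcal C\ne0$, and (A.11) shows that it has $\kappa>r/2$. Hence $\mathcal N\ne0$.

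Otherwise, expand $\mathbf b_{a_1},\dots,\mathbf b_{a_{\ell-1}}$. We obtain a contraction with $r=1$ and $\kappa>1-u_{a_\ell}+\epsilon$ whose limit $\mathbf v$ satisfies $\mathbf v^\tau\mathbf b_{a_\ell}\ne0$. If $u_{a_\ell}\le\epsilon$, then $\kappa>1$ and again $\mathcal N\ne0$. If not, the vector is listed with label at most $u_{a_\ell}-\epsilon$. Replace $\mathbf b_{a_\ell}$ by $\mathbf v$ and lower its level by $\epsilon$. The result is still a basis of $W$. Orthonormalizing it in order of increasing level restores the stated property.

The sum of the levels starts at no more than $q/2$ and falls by $\epsilon$ at each replacement. So a nonzero term enters $\mathcal N$ within $K$ rounds.

*Step 3: Induction over the passes.* By (A.10) and Step 2, the appended singular vector is within $o_P(1)$ of $\mathcal OW$. By (A.6), it is within $o_P(1)$ of $\mathcal S(\mathcal B)$. Every subsequence has a further subsequence to which this argument applies. The conclusion therefore holds for every deterministic sequence $\mathcal V$ with $\|(\mathcal I_p-\mathcal P_{\mathcal B})\mathcal V\|\to0$.

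Each pass uses new data, so the conclusion also holds for the random $\mathcal V$ produced by earlier passes. After $q$ passes, we have $q$ orthonormal vectors within $o_P(1)$ of the $q$-dimensional space $\mathcal S(\mathcal B)$. □

**Proof of Theorem 3.** Take $\mathcal V$ empty, so that $\mathcal O=\mathcal B/\|\mathcal B\|$. Let $k$ be the generative exponent, and fix $\omega$ with $\xi=E[w_\omega(Y)He_k(Z)]\ne0$ in the model of Section 2. Using two independent batches, set

$$\hat{\mathcal M}=\begin{cases}\xi^{-2}\,\hat{\boldsymbol\xi}_{1,0}\hat{\boldsymbol\xi}_{1,0}'^{\,\tau},&k=1,\\[2pt]\xi^{-1}\,\hat{\boldsymbol\xi}_{2,k/2-1},&k\text{ even},\\[2pt]\xi^{-2}\,\hat{\boldsymbol\xi}_{3,(k-3)/2}\big[\hat{\boldsymbol\xi}'_{1,(k-1)/2}\big],&k\ge3\text{ odd}.\end{cases}$$

These statistics have order two and are bounded by a power of $p$. We may therefore ignore the events on which the selection of groups fails or $|\|\mathcal B\|-1|>p^{-1/4}$. The first two cases follow directly from (7), (A.7) and Lemmas 4 and 5.

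In the third case, write $\hat{\mathbf v}=\hat{\boldsymbol\xi}'_{1,(k-1)/2}$. Since $\lambda'>1+\gamma(k-2)/2$, Lemmas 4 and 5(a) give

$$E\|\hat{\mathbf v}\|^2=O(p^{\gamma/2}),\qquad E(\mathcal O^\tau\hat{\mathbf v}-\xi)^2\to0.$$

By (A.7), the conditional mean of $\xi^2\hat{\mathcal M}$ is $(\xi+o(1))(\mathcal O^\tau\hat{\mathbf v})\mathcal P_{\mathcal B}$ plus a matrix of norm $O(\|\hat{\mathbf v}\|/p)$. By Lemma 5(b), the remaining error has mean squared norm at most

$$(\log p)^C\,p^{1+\gamma(k-3)/2+\gamma/2-\lambda'}\to0.\qquad\square$$

## References

[1] K.-C. Li, Sliced inverse regression for dimension reduction, Journal of the American Statistical Association 86 (1991) 316–342.

[2] R.D. Cook, Graphics for regressions with a binary response, Journal of the American Statistical Association 91 (1996) 983–992.

[3] P. Zeng, Y. Zhu, An integral transform method for estimating the central mean and central subspaces, Journal of Multivariate Analysis 101 (2010) 271–290.

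[4] W. Härdle, T.M. Stoker, Investigating smooth multiple regression by the method of average derivatives, Journal of the American Statistical Association 84 (1989) 986–995.

[5] Y. Zhu, P. Zeng, Fourier methods for estimating the central subspace and the central mean subspace in regression, Journal of the American Statistical Association 101 (2006) 1638–1651.

[6] A. Damian, L. Pillaud-Vivien, J.D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, arXiv:2403.05529, 2024.

[7] A. Damian, J.D. Lee, J. Bruna, The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500, 2025.

[8] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro, Learning single-index models via harmonic decomposition, arXiv:2506.09887, 2025.

[9] H. Latourelle-Vigeant, T. Misiakiewicz, Statistical-computational trade-offs in learning multi-index models via harmonic analysis, arXiv:2602.09959, 2026.

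[10] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, The Annals of Statistics 50 (2022) 1833–1858.

[11] Y. Sohn, A.S. Wein, Sharp phase transitions in estimation with low-degree polynomials, arXiv:2502.14407, 2025.

[12] D. Kunisky, Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, arXiv:2403.07862, 2024.

[13] E. Cornacchia, D. Mikulincer, E. Mossel, Low-dimensional functions are efficiently learnable under randomly biased distributions, arXiv:2502.06443, 2025.

[14] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[15] G. Peccati, M.S. Taqqu, Wiener Chaos: Moments, Cumulants and Diagrams, Springer, 2011.

[16] F. Dai, Y. Xu, Approximation Theory and Harmonic Analysis on Spheres and Balls, Springer, 2013.

[17] J.A. Tropp, The expected norm of a sum of independent random matrices: An elementary approach, in: High Dimensional Probability VII, Birkhäuser, 2016, pp. 173–202.
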